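# The Attainable Rate in Fixed-Budget ε-Good Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iKG-ε algorithm of Yang, Gao and Ho looks for all arms whose means lie within ε of the best, and is designed around a posterior convergence rate $\Gamma^\epsilon$. We ask what fraction of this rate an algorithm can guarantee for the actual probability of false selection. For $k$ Gaussian arms with a common variance, the answer is exactly $4/(1+\sqrt{k-1})^2$, for every $k\ge2$. The same constant holds against the best static allocation for each instance. An explicit algorithm with at most three batches attains it, whereas iKG-ε guarantees no positive fraction when $k\ge3$. On instances with at most $p$ good arms, the unavoidable loss is of order $p+\log k$, and one algorithm achieves this order for all $p$.

## 1 Introduction

In ε-good arm identification, an agent samples $k$ arms and must report every arm whose mean is within $\epsilon$ of the largest. Mason et al. [2] introduced the problem with a fixed confidence level, and Al Marjani et al. [3] solved that version asymptotically. Yang, Gao and Ho [1] consider a fixed budget. They apply one look-ahead principle to best arm identification (BAI), ε-good arm identification and feasible arm identification, and attach a target rate to each.

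These rates concern the posterior along a typical sample path. The experiments in [1] measure the probability of false selection (PFS) under fixed true means, which is governed by atypical paths. It is known that the two can behave differently [4]. We therefore ask how much of the ε-good target rate can be guaranteed for the PFS.

The neighboring problems suggest that little is lost. Against the best static allocation for each instance, comparison with a known threshold loses at most a constant factor in the exponent [5]. BAI loses a factor of order $\log k$ [6, 7, 8, 9]. Although ε-good arm identification combines these two tasks, its loss turns out to be linear in $k$.

**Contributions.** We prove that the largest fraction that can be guaranteed is

$$\rho_k=\frac{4}{(1+\sqrt{k-1})^2}.$$

We give a tuning-free algorithm that attains it, with a finite-budget bound. For $k\ge3$, adaptivity is necessary, since non-adaptive sampling guarantees at most $2/k$. We then show that the size of the loss is controlled by the number of good arms.

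The closest work is by Degenne [8], who introduced this type of ratio for general identification tasks, building on Komiyama et al. [10]. For our problem, his general result gives the guarantee $1/k$ against static allocations. He also shows that a loss of $k$ occurs in testing whether all arms exceed a known threshold, where equal allocation is optimal. Our converse uses his change-of-measure method and a related hidden-arm construction. Bounds obtained in this way are not known to be attainable in general, and our main work is to attain this one exactly. The difficulty of locating the best arm among many good arms was noticed in [2]. With fixed confidence it contributes only a lower-order term, but here it determines the exponent.

## 2 iKG-ε and its Limitations

There are $k\ge2$ arms, and arm $i$ yields independent $\mathcal N(\mu_i,1)$ samples. Any common known variance reduces to this case by rescaling. Fix $\epsilon>0$, and for $x\in\mathbb R^k$ let

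$$G(x)=\{i:x_i>\max_a x_a-\epsilon\}.$$

Arms in $G(\mu)$ are *good* and the others are *bad*. Write $*$ for an arm with the largest mean, and $g_i=|\mu_i-\mu_*+\epsilon|$ for the *margin* of arm $i$. As in [1], an *instance* is a vector $\mu$ with all margins positive.

An algorithm knows the budget $n$ and may be adaptive and randomized. It pulls arm $i$ a total of $T_{n,i}$ times and outputs a set $G_n$. Its *error exponent* is

$$E(\mu)=\liminf_{n\to\infty}-\frac1n\log\mathbb P_\mu\{G_n\ne G(\mu)\}.$$

It is *consistent* if the PFS tends to zero on every instance.

We use two benchmarks, in which $w$ ranges over positive probability vectors:

$$\Gamma^\epsilon(\mu)=\sup_w\min_{i\ne *}\frac{g_i^2}{2(1/w_i+1/w_*)},\tag{1}$$

$$\Gamma^{\mathrm S}(\mu)=\sup_w\inf_{\lambda:\,G(\lambda)\ne G(\mu)}\frac12\sum_iw_i(\lambda_i-\mu_i)^2.\tag{2}$$

The first is the rate in Theorem 2 of [1]. The second is the error exponent of the best static allocation chosen with knowledge of $\mu$ [11, 8].

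Neither benchmark dominates the other. At $\mu=(0,0,-2\epsilon)$, the weights $(3/8,3/8,1/4)$ give $\Gamma^{\mathrm S}\ge3\epsilon^2/32$, which exceeds $\Gamma^\epsilon=\epsilon^2/(2(1+\sqrt2)^2)$. At $\mu=(0,0,\eta-\epsilon)$ with $\eta\downarrow0$, we have $\Gamma^\epsilon\sim\eta^2/8$ but $\Gamma^{\mathrm S}\le\eta^2/(2(1+\sqrt2)^2)$. To cover both, we prove impossibility results against $\underline\Gamma=\min(\Gamma^\epsilon,\Gamma^{\mathrm S})$ and guarantees against $\overline\Gamma=\max(\Gamma^\epsilon,\Gamma^{\mathrm S})$.

We now recall iKG-ε. Let $\hat\mu_i$ and $T_i$ be the current sample means and counts, and let $\ell$ be the arm with the largest sample mean. Put

$$F_i(V)=\exp\Big(-\frac{(\hat\mu_i-\hat\mu_\ell+\epsilon)^2}{2V}\Big),\qquad V_i=\frac1{T_i}+\frac1{T_\ell},\qquad u(T)=\frac1{T(T+1)^2}.$$

The index of an arm $i\ne\ell$ is $F_i(V_i)-F_i(V_i-u(T_i))$. The index of $\ell$ is $\sum_{i\ne\ell}[F_i(V_i)-F_i(V_i-u(T_\ell))]$. After a fixed number $n_0\ge1$ of samples per arm, iKG-ε repeatedly pulls the arm with the largest index, and it finally outputs $G(\hat\mu)$.

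**Proposition 1.** *Let $k\ge3$ and $\mu=(0,-\epsilon/2,-3\epsilon/2,-3\epsilon,\dots,-3\epsilon)$. The iKG-ε algorithm has $E(\mu)=0$.*

Every margin of this instance is at least $\epsilon/2$. However, once arm 1 is underestimated, arm 3 appears to lie on the threshold set by arm 2, and this comparison absorbs the budget. Some loss is unavoidable for every algorithm.

**Proposition 2.** *Let $1\le p\le k-1$ and $\rho>0$. Suppose a consistent algorithm satisfies $E(\mu)\ge\rho\,\underline\Gamma(\mu)$ on all instances with at most $p$ good arms. Then*

$$\frac1\rho\ \ge\ \frac{(1+\sqrt p)^2}{4}+\sum_{j=p+2}^{k}\frac1{(1+\sqrt{j-1})^2}\ \ge\ \frac p4+\frac{\log k}{2}.\tag{3}$$

*If $p=k-1$ and the sampling does not depend on the data, then also $\rho\le2/k$.*

At $p=1$, the middle expression is Goldberger's bound for BAI [9]. The growth in $p$ has a different cause. To exclude a slightly bad arm, one who knows $\mu$ compares it with the best arm alone. An algorithm that sees $p$ nearly equal top arms must compare it with all of them.

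## 3 The Star Algorithm

Let $s=\sqrt{k-1}$. The best static way to compare one arm with all the others gives that arm $s$ times as many samples as each other arm. Our algorithm uses these proportions and lets the data choose the distinguished arm.

The *leader* of a vector $x$ is the arm with the largest coordinate. Its *center* is the arm $j$, other than the leader, that minimizes $|x_j-\max_ax_a+\epsilon|$. Ties have probability zero and are ignored.

> **Algorithm 1: Star**
>
> **Input:** $k\ge2$, $\epsilon$, $n\ge2k$.
>
> 1. Collect $N=\lfloor n/(s(1+s))\rfloor$ samples from each arm.
> 2. If $k>1000$, collect $N$ more samples from the center of the sample means.
> 3. Compute the center of the current sample means and spend the remaining budget on it.
>
> **Output:** $G(\hat\mu)$, where $\hat\mu$ is the vector of final sample means.

**Theorem 1.** *For every instance and every $n\ge2k$, the Star algorithm satisfies*

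$$\mathbb P_\mu\{G_n\ne G(\mu)\}\le18k^4\exp\big(-\rho_k\,\overline\Gamma(\mu)\,(n-2k)\big).$$

*Consequently, for every $k\ge2$ and $\epsilon>0$,*

$$\max_{\text{algorithms}}\ \inf_\mu\frac{E(\mu)}{\Gamma^\epsilon(\mu)}=\max_{\text{algorithms}}\ \inf_\mu\frac{E(\mu)}{\Gamma^{\mathrm S}(\mu)}=\frac4{(1+\sqrt{k-1})^2}.$$

With five and ten arms, the sizes tested in [1], this fraction is $4/9$ and $1/4$. It is a worst-case value, and particular instances can allow more.

The main point of the proof is that having to learn the center costs nothing in the worst case. Every error is caused by a pair of arms. If the center is outside this pair, a third arm has appeared at least as close to the threshold. Either that arm is truly close, which lowers the benchmark, or it has been misestimated, which makes the error less likely.

In units where the required exponent is $s/(1+s)$, such an event has exponent at least $(1+\sqrt2)^2/6\approx0.971$. This is enough for $k\le1000$, and Step 2 closes the remaining gap for larger $k$.

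## 4 Instances with Few Good Arms

When few arms are good, most arms can be discarded early. We do this with the successive rejects schedule of Audibert et al. [6], stopped once most surviving arms appear good. Let $h_k=\sum_{j=1}^k1/j$ and $n_j=\lfloor\delta n/(jh_k)\rfloor$.

> **Algorithm 2: Screened Star**
>
> **Input:** $k\ge2$, $\epsilon$, $n$, $\delta\in(0,1/3)$. Initially all arms are active.
>
> 1. For $j=k,k-1,\dots,3$:
>    - Bring each of the $j$ active arms up to $n_j$ samples.
>    - *Flag* the active arms whose sample means are at least $\epsilon$ below the largest active sample mean.
>    - If at most $\delta j$ arms are flagged, leave the loop. Otherwise discard the active arm with the smallest sample mean.
> 2. Run Algorithm 1 on the active arms, with fresh samples and budget $\lfloor(1-\delta)n\rfloor$.
>
> **Output:** the set returned in Step 2.

**Theorem 2.** *On every instance, with $p=|G(\mu)|$, Algorithm 2 satisfies*

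$$E(\mu)\ge\overline\Gamma(\mu)\,\min\Big\{\frac{\delta^2}{2h_k},\ \frac{4(1-3\delta)}{(1+\sqrt p)^2}\Big\}.$$

With $\delta=1/4$, the loss is at most $\max\{32h_k,(1+\sqrt p)^2\}$. By Proposition 2, the smallest loss of a consistent algorithm on instances with at most $p$ good arms is therefore $\Theta(p+\log k)$. This one algorithm attains that order without knowing $p$.

If $p/\log k\to\infty$, the choice $\delta=(h_k/p)^{1/4}$ shows that the smallest loss is $(1+o(1))p/4$.

## 5 Conclusion

With a common variance and a known budget, exactly the fraction $4/(1+\sqrt{k-1})^2$ of the rate $\Gamma^\epsilon$ can be guaranteed for the probability of false selection. The linear loss comes from searching the good arms for the one that sets the threshold. The impossibility result extends to arbitrary known variances (Appendix B). We have not determined the exact constant for unequal variances, or whether the first inequality in (3) is sharp for $p<k-1$.

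## Appendix A: Proof of Proposition 1

We use the following standard change of measure [8, 10].

**Lemma 1.** *Suppose the PFS tends to zero on an instance $x$, and let $w$ be a limit point of $(\mathbb E_xT_{n,i}/n)_i$. Every instance $\lambda$ with $G(\lambda)\ne G(x)$ satisfies $E(\lambda)\le\frac12\sum_iw_i(x_i-\lambda_i)^2$.*

*Proof.* The event $A=\{G_n=G(x)\}$ is an error under $\lambda$. The chain rule and the data processing inequality for relative entropy give

$$\tfrac12\sum_i\mathbb E_x[T_{n,i}](x_i-\lambda_i)^2\ge\mathbb P_x(A)\log\frac1{\mathbb P_\lambda(A)}-\log2.$$

Divide by $n$ and pass to the subsequence defining $w$. ∎

We first check that iKG-ε almost surely pulls every arm infinitely often. Since $VF_i'(V)\le1$, we have $F_i(V)-F_i(V-u)\le-\log(1-u/V)$. Also $u(T)/V_i\le(T+1)^{-2}$ for $T\in\{T_i,T_\ell\}$. Hence the index of any arm pulled infinitely often tends to zero.

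All sample means converge, say to $m_1,\dots,m_k$. Suppose arm $a$ is pulled finitely often. Outside countably many null events, $m_a-m_b\notin\{0,\epsilon,-\epsilon\}$ for every $b\ne a$. In each term of its index, the empirical margin then has a nonzero limit, the variance lies in $[1/T_a,2]$, and $u(T_a)$ is eventually a positive constant. Its index is therefore bounded away from zero, which contradicts the sampling rule. In particular, iKG-ε is consistent.

Fix $\eta\in(0,\epsilon/2)$. Obtain $x$ from $\mu$ by setting $x_1=-\epsilon$ and $x_3=-3\epsilon/2+\eta$. Then $G(x)=\{1,2,3\}$, whereas $G(\mu)=\{1,2\}$. Under $x$, eventually $\ell=2$, and the empirical margins of arms 1 and 3 tend to $\epsilon/2$ and $\eta$.

Suppose arm 1 is pulled in a sufficiently late round $t$. Then $T_1\le T_2$, since otherwise $u(T_2)>u(T_1)$ and arm 2 would have a larger index. The index of arm 1 is thus at most $F_1(2/T_1)\le e^{-\epsilon^2T_1/17}$.

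By the mean value theorem, the index of arm 3 is $u(T_3)F_3'(V)$ for some $V\in[1/t,2]$. This is at least $\eta^2e^{-\eta^2t}/(16(t+1)^3)$. Comparing the two indices gives $\epsilon^2T_1/17\le\eta^2t+O(\log t)$.

Hence $\limsup_nT_{n,1}/n\le17\eta^2/\epsilon^2$ almost surely, and the same bound holds in expectation by the reverse Fatou lemma. Lemma 1 gives $E(\mu)\le\frac12(17\eta^2+\eta^2)$. Let $\eta\downarrow0$. ∎

## Appendix B: Proof of Proposition 2

For large $L$, define an instance $x$ by

$$x_1=\dots=x_p=0,\qquad x_{p+1}=-\epsilon+L^{-2},\qquad x_j=-L^{2j}\quad(j\ge p+2).$$

Its good set is $\{1,\dots,p+1\}$. Let $w$ be as in Lemma 1, so that $\sum_iw_i\le1$. All $o(1)$ terms below refer to $L\to\infty$ and do not depend on $w$.

**The first $p+1$ arms.** Let $i\le p$ have the smallest weight among the first $p$ arms, and fix $t\in(0,1)$. Form $\lambda$ by raising $x_i$ by $t/L$ and lowering $x_{p+1}$ by $(1-t)/L$. Then $G(\lambda)=\{1,\dots,p\}$, and arm $p+1$ has margin $g=L^{-1}-L^{-2}$.

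For large $L$, a perturbation that changes $G(\lambda)$ must either increase $\lambda_{p+1}-\lambda_i$ by at least $g$ or move some coordinate by at least $\epsilon/3$. In (1) and (2), put weight $(1-\beta)/2$ on each of $i$ and $p+1$, and spread the weight $\beta$ over all arms. Letting $L\to\infty$ and then $\beta\downarrow0$ gives $\underline\Gamma(\lambda)\ge(1-o(1))/(8L^2)$. By Lemma 1,

$$(1-o(1))\,\rho/4\le w_it^2+w_{p+1}(1-t)^2.\tag{4}$$

With $t=\sqrt p/(1+\sqrt p)$, this yields

$$(1-o(1))\,\rho\,\frac{(1+\sqrt p)^2}4\le pw_i+w_{p+1}\le\sum_{a=1}^{p+1}w_a.\tag{5}$$

**The remaining arms.** Here we follow the construction in [9]. For $j\ge p+2$, form $\lambda$ by raising $x_j$ to $M=L^{2j+1}$. Only arm $j$ is then good. The $j-1$ earlier arms have margins $(1+o(1))M$, and the later arms have margins at least $LM$.

Any other good set contains an arm different from $j$, so $\Gamma^{\mathrm S}(\lambda)\ge\Gamma^\epsilon(\lambda)$. In (1), give arm $j$ and each earlier arm weights in the ratio $\sqrt{j-1}:1$, reserving an arbitrarily small share for the later arms. This shows

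$$\underline\Gamma(\lambda)\ge\frac{(1-o(1))M^2}{2(1+\sqrt{j-1})^2}.$$

Lemma 1 gives $(1-o(1))\rho/(1+\sqrt{j-1})^2\le w_j$. Adding these inequalities to (5) proves the first inequality in (3).

For the second, $(1+\sqrt{j-1})^2\le2j$ shows that the sum in (3) is at least $\frac12\log\frac{k+1}{p+2}$. It remains to use $\sqrt p+\frac12\ge\log(p+2)$.

Finally, if the sampling does not depend on the data, then $w$ does not depend on $x$. Take $p=k-1$ and label the arms so that $i$ and $k$ have the two smallest weights. Inequality (4) with $t=1/2$ gives $\rho\le w_i+w_k\le2/k$. ∎

*Remark.* Suppose the arms have known variances $\sigma_i^2$. Replace $w_i$ by $w_i/\sigma_i^2$ in the objectives of (1) and (2) and in the bound of Lemma 1. Take $p=k-1$, and let arm $k$ have the smallest variance. The benchmarks in the first construction are now at least $(1-o(1))g^2/(2(\sigma_i+\sigma_k)^2)$. With $t=s\sigma_i/(s\sigma_i+\sigma_k)$ and $s^2w_i+w_k\le1$, the same argument gives

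$$(1-o(1))\rho\le\Big(\frac{\sigma_i+\sigma_k}{s\sigma_i+\sigma_k}\Big)^2\le\rho_k.$$

## Appendix C: Proof of Theorem 1

The proof bounds the margins in terms of the benchmarks, describes errors in which the center is not involved, and then estimates their probabilities. Throughout, put

$$d=\sqrt{8\overline\Gamma(\mu)},\qquad\kappa=1+\sqrt2,\qquad D_{il}=\mu_i-\mu_l+\epsilon.$$

For a good arm $i$ and any $l\ne i$,

$$D_{il}\ge g_i\ \text{ if }i\ne *,\qquad D_{il}\ge g_l\ \text{ if }i=*.\tag{6}$$

**Lemma 2.** *The following hold.*

- *(a) $g_i\ge d$ for $i\ne *$, and $D_{il}\ge d$ for good $i$ and $l\ne i$.*
- *(b) $g_i+g_j\ge\kappa d$ for distinct bad arms $i,j$.*
- *(c) $D_{il}+D_{jl}\ge\kappa d$ for distinct arms $i,j,l$ with $i,j$ good.*
- *(d) $\sum_{i\ne *}g_i^{-2}\le4/d^2$.*

*Proof.* Write $f(a,c)=\frac12\sqrt{1/a+1/c}$. Then $f(a,c)\ge1$ when $a+c\le1$. When $a+b+c\le1$, the triangle and Cauchy–Schwarz inequalities give

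$$f(a,c)+f(b,c)\ge\tfrac12\sqrt{(a^{-1/2}+b^{-1/2})^2+4/c}\ge\tfrac12\sqrt{8/(a+b)+4/c}\ge\kappa.\tag{7}$$

It suffices to fix $w$ and prove the claims with $d^2/8$ replaced by the inner value in (1) or in (2). Taking the supremum over $w$ then gives the lemma.

For (1), we have $g_i\ge d\,f(w_i,w_*)$ for all $i\ne *$. Thus (7) gives $g_i+g_j\ge\kappa d$ for any two arms other than $*$. Together with (6), this proves (a)–(c).

For (2), let $i$ be good. Any $\lambda$ with $\lambda_l-\lambda_i\ge\epsilon$ has a different good set, so $D_{il}\ge d\,f(w_i,w_l)$.

Now let $i$ be bad, and let $W$ be the total weight of the good arms. Lower all good arms by $t\in[0,g_i]$, and raise arm $i$ by slightly more than $g_i-t$. Either a formerly bad arm now has the largest mean, or arm $i$ has become good. The good set changes in both cases. Optimizing over $t$ gives $g_i\ge d\,f(w_i,W)$. These bounds and (7) prove (a)–(c).

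For both benchmarks we have obtained $g_i^2\ge d^2/(4w_i)$ for all $i\ne *$, which proves (d). ∎

Every vector $z$ with $G(z)\ne G(\mu)$ has a *witness* $(i,l)$ of one of two types.

- **Type I:** $i$ is good, $l$ is the leader of $z$, and $z_i\le z_l-\epsilon$.
- **Type II:** $i$ is bad, $l=*$, and $z_i>\max_az_a-\epsilon$.

By Lemma 2(a), a witness satisfies

$$|(z_i-\mu_i)-(z_l-\mu_l)|\ge d.\tag{8}$$

A *contrast* of three numbers $e_i,e_j,e_l$ is one of the six forms $\pm(e_a+e_b-2e_c)$, where $\{a,b,c\}=\{i,j,l\}$.

**Lemma 3.** *Let $(i,l)$ be a witness for $z$. Suppose $x$ has center $j\notin\{i,l\}$, and $|x_a-z_a|\le\eta\le d/3$ for all $a\ne j$. Put*

$$e_i=z_i-\mu_i,\qquad e_l=z_l-\mu_l,\qquad e_j=x_j-\mu_j.$$

*Then some contrast of $e_i,e_j,e_l$ is at least $\kappa d-3\eta$.*

*Proof.* The quantity $3|e_i-e_j|$ is a sum of two contrasts, and $\frac32(2d-3\eta)\ge\kappa d-3\eta$. So the conclusion holds whenever

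$$|e_i-e_j|\ge2d-3\eta.\tag{9}$$

Let $\tau=\max_{a\ne j}z_a-\epsilon$ and $\tau_x=\max_ax_a-\epsilon$. Since $j$ is not the leader of $x$, we have $|\tau-\tau_x|\le\eta$. If $i$ is not the leader of $x$, the definition of the center gives

$$|x_j-\tau|\le|x_i-\tau_x|+\eta\le|z_i-\tau|+3\eta.\tag{10}$$

*Type I.* Here $\tau=z_l-\epsilon\ge z_i$. If $i$ is the leader of $x$, then $0\ge x_l-x_i\ge\epsilon-2\eta$, so $|x_l-\tau_x|\le2\eta$. Comparing the center with $l$ then gives $|x_j-\tau|\le3\eta$. Together with (10), this shows that in all cases

$$z_i-3\eta\le x_j\le2(z_l-\epsilon)-z_i+3\eta.$$

If $j$ is good, the upper bound gives $2e_l-e_i-e_j\ge D_{il}+D_{jl}-3\eta$, and Lemma 2(c) applies.

If $j$ is bad, the lower bound gives

$$e_j-e_i\ge(\mu_i-\mu_*+\epsilon)+g_j-3\eta.$$

When $i\ne *$, the bracket equals $g_i\ge d$. When $i=*$ and $l$ is good, it equals $\epsilon\ge g_l\ge d$. In both cases (9) holds. In the remaining case, $i=*$ and $l$ is bad. Then $e_l-e_i\ge g_l$, so $e_j+e_l-2e_i\ge g_j+g_l-3\eta$, and Lemma 2(b) applies.

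*Type II.* Here $z_i>\tau\ge z_l-\epsilon$. We claim that

$$2(z_l-\epsilon)-z_i-3\eta\le x_j\le z_i+3\eta.\tag{11}$$

If $i$ is not the leader of $x$, this follows from (10). If it is, then $x_j\le x_i\le z_i+\eta$. With $D=x_i-x_l\ge0$, comparing the center with $l$ also gives

$$x_j-x_i+\epsilon\ge-|\epsilon-D|\ge-\epsilon-2D.$$

Hence $x_j\ge2(x_l-\epsilon)-x_i$, which implies the lower bound in (11).

If $j$ is bad, that lower bound gives $e_i+e_j-2e_l\ge g_i+g_j-3\eta$, and Lemma 2(b) applies. If $j$ is good, the upper bound gives $e_i-e_j\ge g_i+g_j-3\eta$. Since $j\ne l=*$, (9) follows from Lemma 2(a). ∎

**Error probabilities.** Put

$$q=\exp\Big(-\frac{Nd^2}{2}\cdot\frac s{1+s}\Big).$$

For $t>0$, a centered Gaussian variable of variance at most $V/N$ exceeds $td$ with probability at most $q/2$, provided that $t^2/V\ge s/(1+s)$.

Generate each arm's sample sequence in advance. Once the centers are specified, every sample mean used by the algorithm is an average over a deterministic initial segment. We take a union bound over the witness and the centers. Each case below is bounded by an event involving only these fixed Gaussian averages, so no conditioning on the algorithm's choices is needed.

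Let $x$ be the vector of sample means after Step 1, and let $j$ be its center. Let $z$ be the final vector, with witness $(i,l)$.

*Suppose $k\le1000$.* Arm $j$ ends with $n-(k-1)N\ge sN$ samples. If $j\in\{i,l\}$, the difference in (8) has variance at most $(1+1/s)/N$, so this case has probability at most $q$.

Otherwise, Lemma 3 with $\eta=0$ gives a contrast of variance $6/N$ that is at least $\kappa d$. Since $s<32$, we have $\kappa^2/6>32/33>s/(1+s)$. This case has probability at most $3q$.

*Suppose $k>1000$.* Now $s>31$. Let $y$ be the vector of sample means after Step 2, and let $j'$ be its center. Arm $j'$ ends with at least $sN$ samples if $j'=j$, and at least $(s-1)N$ otherwise. There are four cases.

1. **Both $j$ and $j'$ lie in $\{i,l\}$.** The variance in (8) is at most $(1+1/s)/N$ if $j=j'$, and at most $(\frac12+\frac1{s-1})/N$ otherwise. The probability is at most $q$.

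2. **$j'\notin\{i,l\}$ and $j\in\{i,l,j'\}$.** Apply Lemma 3 to $z$ and $y$ with $\eta=0$. Some contrast of $y-\mu$ on $\{i,l,j'\}$ is at least $\kappa d$. Arm $j$ has $2N$ samples in $y$, so the variance is at most $5.5/N$. Since $\kappa^2>5.5$, the probability is at most $3q$.

3. **$j$ and $j'$ are distinct and both lie outside $\{i,l\}$.** As in Case 2, some contrast of $y-\mu$ on $\{i,l,j'\}$ is at least $\kappa d$, and $y=x$ on these arms. Because $j'$ is not the leader of $y$, we have $\max_ay_a=\max_{a\ne j'}z_a$, so $(i,l)$ is also a witness for $y$. Lemma 3 applied to $y$ and $x$ gives a contrast of $x-\mu$ on $\{i,l,j\}$ that is at least $\kappa d$.

   The two coefficient vectors have squared norm 6 and overlap only on $\{i,l\}$, so their inner product is at most 5. The sum of the contrasts therefore has variance at most $22/N$ and is at least $2\kappa d$. Since $4\kappa^2>22$ and there are 36 pairs of contrasts, the probability is at most $18q$.

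4. **$j'\in\{i,l\}$ and $j\notin\{i,l\}$.** Let $\zeta=z_{j'}-x_{j'}$. This centered Gaussian variable has variance at most $1/N$. It is uncorrelated with $z_{j'}$, and hence independent of the difference in (8), whose variance is at most $s/((s-1)N)$. So (8) and $|\zeta|>d/s$ hold together with probability at most

   $$\exp\Big(-\frac{Nd^2}2\Big(1-\frac1s+\frac1{s^2}\Big)\Big)\le q.$$

   If instead $|\zeta|\le d/s$, apply Lemma 3 to $z$ and $x$ with $\eta=d/s$. Some contrast is at least $(\kappa-3/s)d>2.3d$. Its variance is at most $(5+\frac1{s-1})/N<5.1/N$. Since $2.3^2>5.1$, this has probability at most $3q$.

There are at most $k^4$ choices of $(i,l,j,j')$, so the PFS is at most $18k^4q$. Finally,

$$\frac{Nd^2}2\cdot\frac s{1+s}=\rho_k\overline\Gamma(\mu)\,Ns(1+s)\ge\rho_k\overline\Gamma(\mu)(n-2k),$$

which proves the finite-budget bound.

Conversely, both benchmarks are positive on every instance. An algorithm that guarantees a positive fraction of either one is therefore consistent. Proposition 2 with $p=k-1$ shows that the fraction is at most $\rho_k$. ∎

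## Appendix D: Proof of Theorem 2

If the last screening phase has $j$ active arms, screening uses $jn_j+\sum_{r>j}n_r\le\delta n$ samples. The algorithm therefore respects the budget.

Let $e_{a,j}$ be the error of the mean of the first $n_j$ samples of arm $a$, and put $r_j=\sqrt{2\delta j\,\overline\Gamma(\mu)}$. Let $\mathcal E$ be the event that $|e_{a,j}-e_{b,j}|<r_j$ for all $a,b,j$. Then

$$\mathbb P(\mathcal E^c)\le k^2\sum_je^{-n_jr_j^2/4},$$

which has exponent at least $\delta^2\overline\Gamma(\mu)/(2h_k)$.

Call an arm $i\ne *$ *close* in phase $j$ if $g_i<r_j$. By Lemma 2(d), at most $\delta j$ arms are close. Suppose $\mathcal E$ holds and all good arms are active in phase $j$. Then:

1. A flagged good arm other than $*$ is close, by (6).
2. If $*$ is flagged, the active leader is close, again by (6). The leader is never flagged.
3. An unflagged active bad arm is close, by comparison with $*$.
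4. An active bad arm whose sample mean is at least that of some good arm is close.

Suppose a good arm is discarded in this phase. By fact 4, every active bad arm is close. Facts 1 and 2 then show that there are at least as many close arms as flagged arms. But a discard requires more than $\delta j$ flagged arms, a contradiction. By induction, all good arms survive on $\mathcal E$.

Let $j$ now be the number of survivors. If $j\ge3$, the stopping rule and fact 3 show that at most $2\delta j$ of them are bad, so $j\le p/(1-2\delta)$. Whether $j=2$ or $j\ge3$, it follows that

$$\rho_j\ge\frac{4}{\big(1+\sqrt{p/(1-2\delta)}\big)^2}\ge\frac{4(1-2\delta)}{(1+\sqrt p)^2}.$$

Deleting bad arms does not decrease either benchmark. This is immediate for (1). For (2), take a mean vector on the survivors that has a wrong good set, and restore the deleted arms at their true means. Either one of them is now good, or the good set is still the same wrong one. The extended vector is thus admissible in (2) for the full instance, at the same cost. Restricting and renormalizing $w$ can only increase that cost.

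By Theorem 1, the error in Step 2 on $\mathcal E$ has exponent at least

$$(1-\delta)\rho_j\,\overline\Gamma(\mu)\ge\frac{4(1-3\delta)}{(1+\sqrt p)^2}\,\overline\Gamma(\mu).$$

Combining this with the bound on $\mathbb P(\mathcal E^c)$ completes the proof. ∎
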